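# Order-Optimal Derivative Estimation With Rate-Limited Servos for Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking control estimates the derivatives of a map by perturbing its input and demodulating its output. A recent result characterizes the dithers that can do so up to order $m$ by the invertibility of a covariance matrix $Q$. This work determines how far from singular $Q$ can be when a servo with limited reach, speed, or acceleration must produce the dither within a given period. Let $\phi(\nu)$ be the largest amplitude the servo can follow at frequency $\nu$. For $n$ parameters and fixed $m$, the best possible smallest eigenvalue of $Q$ has order $n^{-m}[\phi(n)\phi(n^2)\cdots\phi(n^m)]^2$. An explicit cascade of $m$ motions attains it. For large $n$, we also find the order of the least demodulation gain with $b$ sinusoids per channel: $m$ sinusoids always attain the optimal order, while on a slow speed-limited servo the usual single sinusoid loses a factor $n^{m(m-1)/2}$. Finally, the shortest sensor path from which a deterministic estimator, possibly nonlinear and adaptive, recovers the order-$m$ derivatives of every degree-$m$ polynomial to unit error under noise bounded by one has length of order $n^{1+m/2}$.

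## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map by adding a dither to its input and correlating the output with a demodulation signal [2]. Nešić *et al.* [3] treated derivatives of any order for scalar maps, and Ghaffari *et al.* [4] estimated multivariable Hessians with one sinusoid per channel. That dither remains common in current Newton-based designs [5], although the waveform is known to affect performance [6].

James-Kavanaugh *et al.* [1] settled the existence question for periodic and almost periodic dithers. All derivatives through order $m$ can be demodulated exactly when the covariance matrix $Q$ of the dither's monomials is invertible. They also showed experimentally the benefit of assigning the dither to a servo. Their error bound is proportional to $1/\lambda_{\min}(Q)$, and the same quantity governs noise amplification. Since a servo can only move so much in one averaging period, it is natural to ask how large any dither can make $\lambda_{\min}(Q)$.

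The closest earlier results are geometric and concern first order. Kozdoba [7] showed that a unit-speed curve of unit length in $\mathbb R^n$ has a projection of $L^2$ norm $O(n^{-3/2})$. Nazarov proved that a curve whose convex hull contains a unit ball has length at least of order $n^{3/2}$ [8, Th. 5.1], matching a tour of the cross-polytope [9]. For higher degrees, King and Mixon [10] bound the length of spherical design curves through the Dirichlet energy of polynomials along the curve, and Brudnyi and Yomdin [11] bound the norming constants of particular curves. Applying the first-order theory to the curve of monomials gives $\lambda_{\min}(Q)=O(n^{-3m})$ at unit speed. We show that the correct order is $n^{-m(m+2)}$. We know of no earlier sharp tradeoff between servo limits and conditioning for $m\ge2$.

*Main Contribution:*

We prove a lower bound on the size of every exact demodulation signal, in which the servo enters through its amplitudes at the frequencies $n,n^2,\dots,n^m$. It holds for periodic dithers in every dimension, and for arbitrary dithers on a finite window when $n$ is large. A single explicit dither attains it for all orders up to $m$ simultaneously (Theorem 2). For limits on reach and path length, we give a corresponding result for all deterministic estimators (Theorem 3). For large $n$, we determine the cost of using few sinusoids (Theorem 4). These results are sharp up to constants independent of $n$ and of the values of the servo limits. The Appendix treats fixed $n$ and growing $m$.

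*Notation:*

Multi-indices $\alpha$, and the symbols $|\alpha|$, $\alpha!$, $y^\alpha$ and $D^\alpha$, have their usual meanings. There are $c(k)=\binom{n+k-1}{k}$ multi-indices of order $k$. Norms are Euclidean for vectors and Frobenius for tensors, and $e_i$ is a coordinate vector. We write $T[y^j]$ for the contraction of a symmetric tensor $T$ with $j$ copies of $y$, and $\langle f\rangle=\int_0^1f\,dt$. Outside the Appendix, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$ and on the integer $s$ below. In particular, $c(k)\asymp n^k$ for $k\le m$.

## II. Problem Statement

The sensor reads $J(\hat\theta+ap(t))$, where $J:\mathbb R^n\to\mathbb R$ is the map, $a$ is the reach of the servo, and $\hat\theta$ is frozen as in averaging analysis. Time is scaled so that the averaging window is $[0,1]$.

### A. Servo Limits

Fix $s\ge1$, $V_0=1$, and $V_1,\dots,V_s\in(0,\infty]$.

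**Assumption 1.** The dither $p:\mathbb R\to\mathbb R^n$ has a locally Lipschitz derivative of order $s-1$, and $\|p^{(r)}(t)\|\le V_r$ almost everywhere for $r=0,\dots,s$.

We call such dithers *admissible*. A physical limit $v_r$ on the $r$-th derivative and a window of duration $\mathcal T$ give $V_r=v_r\mathcal T^r/a$. The *servo envelope* and its products are

$$\phi(\nu)=\min_{0\le r\le s}V_r\nu^{-r},\qquad \Pi_k=\prod_{j=1}^k\phi(n^j),\qquad \Pi_0=1 .$$

For example, a speed limit gives $\phi(\nu)=\min\{1,V_1/\nu\}$, and an acceleration limit gives $\phi(\nu)=\min\{1,V_2/\nu^2\}$. In all cases

$$\phi(\nu')\le\phi(\nu)\le(\nu'/\nu)^s\phi(\nu')\qquad(0<\nu\le\nu').\tag{1}$$

### B. Averaging and Demodulation Gain

Following [1], let $\rho=(p^\alpha)_{|\alpha|\le m}$ and $Q=\langle\rho\rho^T\rangle$. An *order-$k$ demodulator* is an integrable signal $h=(h_\alpha)_{|\alpha|=k}$ such that

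$$\langle h_\alpha\, q(p)\rangle=D^\alpha q(0)\quad\text{for every polynomial } q \text{ of degree at most } m.\tag{2}$$

The derivative estimates are $\hat\xi_\alpha=a^{-k}\langle h_\alpha J(\hat\theta+ap)\rangle$. If $Q$ is invertible, then $h_\alpha=\alpha!\,(Q^{-1}\rho)_\alpha$ satisfies (2). For 1-periodic signals these averages agree with those of [1]. For almost periodic signals we keep the finite window, since with unlimited time any smooth motion can be slowed down to meet the rate limits.

The *gain* of a demodulator is

$$\Gamma(h)=\langle\|h\|\rangle\le\langle\|h\|^2\rangle^{1/2}\le\sup_t\|h(t)\|.$$

White noise of unit intensity adds $a^{-2k}\langle\|h\|^2\rangle$ to the mean squared error. Theorems 2 and 4 bound $\Gamma$ from below and the peak value from above, so they apply to all three measures.

## III. Main Results

A demodulator must be large if many polynomials are nearly invisible along the dither, so we first construct such polynomials. Fix $1\le k\le m$. For $w\in\mathbb R^{c(k)}$, write

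$$q_w(y)=\sum_{|\alpha|=k}\frac{w_\alpha}{\alpha!}y^\alpha=T_w[y^k].$$

The symmetric tensor $T_w$ has the entry $w_\alpha/k!$ in $k!/\alpha!$ positions, so $\|T_w\|\le\|w\|$.

For $k=1$, Nazarov's proof [8] passes to the subspace orthogonal to a set of points on the curve. We instead use $k$ approximations of the curve at different resolutions, and make a different derivative of $q_w$ vanish along each one. The resulting recursion resembles the one in Abel–Gontcharoff interpolation. Put $\delta=1/(2m^{m+1})$.

**Lemma 1.** *Let $x=p-p_0$ for a constant vector $p_0$. Suppose that $u_1,\dots,u_k:[0,1]\to\mathbb R^n$ and $E_1\ge\dots\ge E_k>0$ satisfy*

$$\sup_{t\in[0,1]}\|x(t)-u_j(t)\|\le E_j,\qquad \dim\operatorname{span}\{u_j(t)^{\otimes j}:t\in[0,1]\}\le\delta n^j.\tag{3}$$

*Then there is a subspace $W\subset\mathbb R^{c(k)}$ with $\dim W\ge c(k)/2$ such that*

$$\|T_w[x(t)^j]\|\lesssim E_1\cdots E_j\|w\|\qquad(w\in W,\ t\in[0,1],\ 0\le j\le k).\tag{4}$$

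*Moreover, every order-$k$ demodulator for $p$ has $\Gamma(h)\gtrsim n^k/(E_1\cdots E_k)$.*

*Proof.* Let $W$ consist of all $w$ with $T_w[u_j(t)^j]=0$ for every $t$ and every $1\le j\le k$. This contraction is linear in $u_j(t)^{\otimes j}$ and is a symmetric tensor of order $k-j$. Level $j$ therefore imposes at most $\delta n^jc(k-j)$ linear conditions. Since $c(i)/c(i-1)=(n+i-1)/i\ge n/m$, the codimension of $W$ is at most

$$\sum_{j=1}^k\delta m^jc(k)\le c(k)/2 .$$

For $w\in W$, expanding $0=T_w[(x+(u_j-x))^j]$ gives

$$\|T_w[x^j]\|\le\sum_{i<j}\binom ji\|T_w[x^i]\|\,E_j^{\,j-i}.$$

As $E_j^{\,j-i}\le E_{i+1}\cdots E_j$, induction on $j$ proves (4).

Take an orthonormal basis $(w_l)$ of $W$ and define

$$\Phi(t)=\sum_lq_{w_l}(x(t))\,w_l .\tag{5}$$

Then $w^T\Phi(t)=q_w(x(t))$ for $w\in W$, so $\|\Phi(t)\|\lesssim E_1\cdots E_k$ by (4). The polynomial $q_w(y-p_0)$ has order-$k$ derivative vector $w$, so (2) gives $\langle h\,q_w(x)\rangle=w$. Hence

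$$\frac{c(k)}2\le\dim W=\sum_lw_l^T\langle h\,q_{w_l}(x)\rangle=\langle\Phi^Th\rangle\lesssim E_1\cdots E_k\,\Gamma(h).\qquad\blacksquare$$

With this lemma in hand, we can state the main theorem.

**Theorem 2.** *Let $n_0=ms/\delta$.*

*(i) Let $p$ be admissible, and suppose that $p$ is 1-periodic or that $n\ge n_0$. Then every order-$k$ demodulator, $1\le k\le m$, and the matrix $Q$ satisfy*

$$\Gamma(h)\gtrsim\frac{n^k}{\Pi_k},\qquad\lambda_{\min}(Q)\lesssim\frac{\Pi_m^2}{n^m}.$$

*(ii) For every $n$ there is a smooth, admissible, 1-periodic dither with $\lambda_{\min}(Q)\gtrsim n^{-m}\Pi_m^2$. It has continuous demodulators $h^{(k)}$ of all orders $0\le k\le m$ such that*

$$\sup_t\|h^{(k)}(t)\|\lesssim\frac{n^k}{\Pi_k},\qquad\|\langle h^{(k)}f\rangle\|^2\lesssim\frac{n^k}{\Pi_k^2}\langle f^2\rangle\quad(f\in L^2[0,1]).\tag{6}$$

*For $J\in\mathcal C^m$, their estimates satisfy*

$$|\hat\xi_\alpha-D^\alpha J(\hat\theta)|\lesssim a^{m-|\alpha|}\,\omega(a),\tag{7}$$

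*where $\omega(a)=\max_{|\alpha'|=m}\sup_{\|y\|\le a}|D^{\alpha'}J(\hat\theta+y)-D^{\alpha'}J(\hat\theta)|$.*

We prove (i) here and construct the dither of (ii) in Section IV-A.

*Proof of (i).* Put $x=p-p(0)$. We verify (3) with $E_j=C\phi(n^j)$.

Suppose first that $n\ge n_0$, and let $r$ attain the minimum defining $\phi(n^j)$. If $r=0$, take $u_j=0$, with error at most $2=2\phi(n^j)$. Otherwise, divide $[0,1]$ into $N_j=\lfloor n^j/n_0\rfloor\ge n^j/(2n_0)$ equal intervals. On each, let $u_j$ be the Taylor polynomial of $x$ of degree $r-1$ at the left endpoint. The error is at most

$$V_rN_j^{-r}\le(2n_0)^s\phi(n^j).$$

On each interval, $u_j^{\otimes j}$ is a polynomial in $t$ with at most $j(r-1)+1\le ms$ tensor coefficients. Its values therefore span at most $msN_j\le\delta n^j$ dimensions.

Suppose next that $n<n_0$ and $p$ is 1-periodic. Each derivative $p^{(r)}$ with $r\ge1$ has mean zero, so

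$$\|x\|_\infty\le\|p'\|_\infty\le\dots\le\|p^{(s)}\|_\infty .$$

Together with $\|x\|\le2$ and (1), this gives $\|x\|\le2\phi(1)\le2n_0^{ms}\phi(n^j)$. We may thus take every $u_j=0$.

Lemma 1 now gives the bound on $\Gamma$. The bound on $\lambda_{\min}(Q)$ is trivial if $Q$ is singular. Otherwise, the order-$m$ demodulator $h_\alpha=\alpha!(Q^{-1}\rho)_\alpha$ has $\langle h_\alpha^2\rangle=\alpha!^2(Q^{-1})_{\alpha\alpha}$, and so

$$n^{2m}\Pi_m^{-2}\lesssim\langle\|h\|^2\rangle\le\frac{m!^2\,c(m)}{\lambda_{\min}(Q)}.\qquad\blacksquare$$

**Remark 1.** When $s=1$, periodicity is never needed, because $\|x\|\le2\phi(1)$ holds on $[0,1]$ for every admissible dither.

**Remark 2.** The bias bound in the proof of [1, Th. 1] carries the factor $1/\lambda_{\min}(Q)$. Part (i) shows that this factor must grow with $n$ and as the servo slows down. By (7), a suitable design removes it from the bias, although the amplification of noise remains.

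Theorem 2 concerns prescribed dithers and linear estimates. Under a limit on path length, deterministic feedback and nonlinear processing do not improve on the design in (ii). A *strategy* steers the sensor along a continuous path as a deterministic function of past readings, and then returns an arbitrary function of all readings. The path may combine vehicle and servo motion.

**Theorem 3.** *Consider strategies whose paths have length at most $L$ and stay within distance $a$ of their starting point, where $0<L\le an^m$. Let $J$ be any polynomial of degree at most $m$, and let each reading be disturbed by at most $\varepsilon$. The least worst-case Euclidean error in estimating $(D^\alpha J)_{|\alpha|=m}$ has order*

$$\frac{\varepsilon\,n^{m/2}}{\prod_{j=1}^m\min\{a,\,L/n^j\}},$$

*with constants depending only on $m$. In particular, without a limit on reach, the path length necessary and sufficient for unit error has order $\varepsilon^{1/m}n^{1+m/2}$.*

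*Proof.* Rescale to $a=1$ and put $s=1$, $V_1=L$. The stated order becomes $\varepsilon n^{m/2}/\Pi_m$. The dither of Section IV-A starts at the origin and attains this order by (2) and (6).

For the lower bound we use Nazarov's theorem [8, Th. 5.1]: a curve of length $\ell$ in $\mathbb R^d$ has a convex hull of inradius at most $C_0\ell d^{-3/2}$, where $C_0$ is an absolute constant.

Feed the strategy zero readings, and parametrize the resulting path $p$ at constant speed on $[0,1]$. By Remark 1, Lemma 1 applies with $k=m$, $x=p-p(0)$ and $E_j=C\phi(n^j)$. For $w\in W$, (4) gives

$$\Big|\frac{d}{dt}q_w(x)\Big|\le m\,\|T_w[x^{m-1}]\|\,\|x'\|\lesssim L\,\Pi_{m-1}\|w\|=n^m\Pi_m\|w\|,$$

where the equality uses $L\le n^m$. The curve $\Phi$ of (5) thus has length $\lesssim n^m\Pi_m$.

Since $\Phi(0)=0$, the curves $\Phi$ and $-\Phi$ join into one curve in $W$. Its convex hull is symmetric, so its inradius is the minimum of $\max_t|w^T\Phi(t)|$ over unit vectors $w\in W$. As $\dim W\gtrsim n^m$, Nazarov's theorem yields a unit vector $w$ with

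$$\max_t|q_w(x(t))|\le\mu:=Cn^{-m/2}\Pi_m .$$

Both maps $\pm(\varepsilon/\mu)\,q_w(\cdot-p(0))$ are consistent with the zero readings. Their derivative vectors are $2\varepsilon/\mu$ apart, so the error is at least $\varepsilon/\mu$ for one of them. For the last statement, take $a=L$, which does not restrict the path. $\blacksquare$

## IV. Dither and Estimation Filter Design

### A. Design of a Servo Cascade

We now prove Theorem 2(ii). The dither is a sum of $m$ tours of the coordinate axes, and each tour rests while the next one completes a cycle. Nested perturbations with different step sizes are familiar from Hessian estimation in stochastic approximation [12]. Here their amplitudes and time scales are matched to the servo envelope.

*Dither.* Divide $[0,1)$ into $M=2n(m+1)$ equal slots. Label alternate slots by the pairs $(i,l)$ with $1\le i\le n$ and $0\le l\le m$, giving the first slot the label $(1,0)$. Let the 1-periodic signal $z$ equal $(l/m)e_i$ on slot $(i,l)$. On each unlabeled slot, let $z$ cross the segment between the neighboring values with a fixed smooth monotone profile that is flat at both ends. Then $\|z\|\le1$ and $\|z^{(r)}\|\lesssim M^r$ for $r\le s$. Define

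$$p(t)=\sum_{j=1}^m\sigma_j\,z(M^{j-1}t),\qquad\sigma_j=\gamma\,\phi(n^j).\tag{8}$$

We have $\|p^{(r)}\|\lesssim\gamma\sum_j\phi(n^j)n^{jr}\le\gamma mV_r$. Thus $p$ is admissible for a constant $\gamma\le1/m$ depending only on $m$ and $s$.

*Filters.* By Lagrange interpolation, there are weights $\beta_0,\dots,\beta_m$ with $\sum_l\beta_lF(l/m)=F'(0)$ for all univariate polynomials $F$ of degree at most $m$. For $i\ge1$, let $g_i$ equal $M\beta_l$ on each slot $(i,l)$. Let $g_0$ equal $M/n$ on the $n$ slots with $l=0$. These signals vanish elsewhere and are extended periodically.

For $|\alpha|=k$, write $D^\alpha=\partial_{i_1}\cdots\partial_{i_k}$ with $i_1\le\dots\le i_k$, and put $i_j=0$ for $j>k$. Define

$$h_\alpha(t)=\frac{2\sin^2(\pi M^mt)}{\sigma_1\cdots\sigma_k}\prod_{j=1}^mg_{i_j}(M^{j-1}t).$$

Base-$M$ expansion identifies the $M^m$ equal cells of $[0,1)$ with the $m$-tuples of slots. The factor $2\sin^2(\pi M^mt)$ has mean one on each cell and vanishes at its ends, so $h_\alpha$ is continuous. Wherever $h_\alpha\ne0$, all stages of (8) are at rest. For any continuous $f$, therefore,

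$$\langle h_\alpha f(p)\rangle=\frac1{\sigma_1\cdots\sigma_k}\sum_{l_1,\dots,l_k}\beta_{l_1}\cdots\beta_{l_k}\,f\Big(\sum_{j\le k}\sigma_j\frac{l_j}{m}e_{i_j}\Big).\tag{9}$$

If $f$ is a polynomial of degree at most $m$, the sum equals $\partial_{y_1}\cdots\partial_{y_k}f(\sum_j\sigma_jy_je_{i_j})$ at $y=0$. This is $\sigma_1\cdots\sigma_kD^\alpha f(0)$, which proves (2).

*Gain and covariance.* For fixed $k$, the sets $\{h_\alpha\ne0\}$ are disjoint, each has measure at most $n^{-k}$, and $|h_\alpha|\lesssim n^k/\Pi_k$. This gives the first bound in (6), and also $\langle h_\alpha^2\rangle\lesssim n^k/\Pi_k^2$. Applying Cauchy–Schwarz on each of the disjoint sets gives the second bound.

For a polynomial $q=\sum_{|\alpha|\le m}\zeta_\alpha y^\alpha$, (2), (6) and $\phi\le1$ now yield

$$\|\zeta\|^2\le\sum_{k=0}^m\|\langle h^{(k)}q(p)\rangle\|^2\lesssim n^m\Pi_m^{-2}\,\zeta^TQ\zeta .$$

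This is the claimed bound on $\lambda_{\min}(Q)$.

*Bias.* Let $R(y)$ be $J(\hat\theta+y)$ minus its Taylor polynomial of degree $m$. Since $\sum_l\beta_l=0$, every $F\in\mathcal C^1$ satisfies

$$\sum_l\beta_lF(l/m)=\int_0^1\kappa(y)F'(y)\,dy,\qquad\kappa(y)=\sum_{l/m>y}\beta_l .$$

Using (2) for the Taylor polynomial and this identity in each variable of (9), we obtain

$$\hat\xi_\alpha-D^\alpha J(\hat\theta)=\int_{[0,1]^k}\prod_{j\le k}\kappa(y_j)\;D^\alpha R\Big(a\sum_{j\le k}\sigma_jy_je_{i_j}\Big)\,dy .$$

The argument of $D^\alpha R$ has $\ell^1$ norm at most $a$, so Taylor's theorem bounds $|D^\alpha R|$ there by $a^{m-k}\omega(a)$. This proves (7) and completes the proof of Theorem 2. $\blacksquare$

### B. Design With Sinusoids

Call a dither *$b$-tone* if each component is a constant plus at most $b$ sinusoids. The amplitudes, phases and real frequencies are arbitrary, so almost periodic signals are included. For $1\le b\le m$, define

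$$\Pi^{[b]}=\max_{0=j_0<j_1<\dots<j_b=m}\ \prod_{l=1}^b\phi(n^{j_l})^{\,j_l-j_{l-1}},$$

where the $j_l$ are integers. Note that $\Pi^{[m]}=\Pi_m$ and $\Pi^{[1]}=\phi(n^m)^m$.

**Theorem 4.** *There is $n_1=n_1(m,s)$ such that, for $n\ge n_1$ and $1\le b\le m$, every order-$m$ demodulator of every admissible $b$-tone dither has $\Gamma(h)\gtrsim n^m/\Pi^{[b]}$. For every $n$, some admissible 1-periodic $b$-tone dither has an order-$m$ demodulator with $\sup_t\|h(t)\|\lesssim n^m/\Pi^{[b]}$.*

*Proof of the lower bound.* Let channel $i$ have amplitudes $d_{il}\neq0$ and distinct angular frequencies $\nu_{il}>0$. Averaging $\|p^{(r)}\|^2$ over $\mathbb R$ gives $\sum_{i,l}d_{il}^2\nu_{il}^{2r}\le2V_r^2$. Let $y$ be a vector signal formed from any subset of these sinusoids. Cauchy–Schwarz in each channel shows that

$$\begin{aligned}\|y\|&\le\sqrt{2m}\,\phi(\nu)&&\text{if all its frequencies exceed }\nu,\\ \|y^{(N)}\|&\le\sqrt{2m}\,\nu^N\phi(\nu)&&\text{if none exceeds }\nu\text{ and }N\ge s.\end{aligned}\tag{10}$$

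Put $\eta=2^{-m^2}\delta/(7m)$ and $\Omega_j=\eta n^j$. The *level* of a frequency $\nu>\Omega_1$ is the largest $j\le m$ with $\nu>\Omega_j$. By the pigeonhole principle, some $n'\ge n/2^m$ channels have the same set $S\subset\{1,\dots,m\}$ of levels, and $|S|\le b$.

Keep only these channels. The components $h_\alpha$ with $\alpha$ supported on them form a demodulator for the restricted dither, with no larger gain. Let $x$ be the restricted dither without its constant terms.

Split $x=x_j^-+x_j^+$ into its frequencies at most $\Omega_j$ and above $\Omega_j$. Let $u_j$ be the Taylor polynomial of $x_j^-$ at $0$ of degree $N_j-1$, where $N_j=\lceil6\Omega_j\rceil$. For large $n$ we have $s\le N_j\le7\Omega_j$, so the values of $u_j^{\otimes j}$ span at most $mN_j\le\delta(n')^j$ dimensions. By (10), (1) and $N!\ge(N/e)^N$, we have on $[0,1]$

$$\|x_j^--u_j\|\le\sqrt{2m}\,\phi(\Omega_j)2^{-N_j}\le\sqrt{2m}\,n^{ms}2^{-6\eta n}\phi(n^m)\le n^{-sm^2}\phi(n^m),$$

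once $n\ge n_1(m,s)$. There are two cases.

- *Suppose $m\in S$.* Let $j^+$ be the least element of $S$ that is at least $j$. All frequencies of $x_j^+$ exceed $\Omega_{j^+}$, so (10) and (1) allow $E_j=C\phi(n^{j^+})$. Enlarging $S$ to $b$ elements can only increase $\prod_j\phi(n^{j^+})$. Hence $\prod_jE_j\lesssim\Pi^{[b]}$.

- *Suppose $m\notin S$.* Then $x_m^+=0$, and we can take $E_m=n^{-sm^2}\phi(n^m)$ and $E_j=C\phi(n)$ for $j<m$. By (1), $\prod_jE_j\lesssim\phi(n^m)^m\le\Pi^{[b]}$.

In both cases, Lemma 1 in dimension $n'$ gives the claim.

*Proof of the upper bound.* Take indices $j_l$ attaining $\Pi^{[b]}$, and put $m_l=j_l-j_{l-1}$. Bose and Chowla [13] proved that, for a prime $P$ and $k\ge2$, there are $P$ integers in $[1,P^k]$ such that distinct multisets of $k$ of them have distinct sums. The case $k=1$ is trivial. Using a prime in $[n,2n]$, choose such integers $\tau_{1l},\dots,\tau_{nl}\le(2n)^{m_l}$ for $k=m_l$. Define

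$$H_l=4m(2n)^{m_l},\qquad K_1=1,\qquad K_{l+1}=4mH_lK_l,\qquad f_{il}=K_l(H_l+\tau_{il}).$$

Then $f_{il}\lesssim n^{j_l}$, so the dither

$$p_i(t)=\frac1{\sqrt n}\sum_{l=1}^b\sigma_l\cos(2\pi f_{il}t),\qquad\sigma_l=\gamma\,\phi(n^{j_l}),$$

is admissible for a small constant $\gamma$. For each $|\alpha|=m$, fix a splitting $\alpha=\sum_l\alpha^l$ with $|\alpha^l|=m_l$, and set $F_\alpha=\sum_{i,l}\alpha^l_if_{il}$.

A signed sum of at most $m$ of the $f_{il}$, with repetition allowed, has the form $\sum_l(K_lY_l+K_lH_lZ_l)$. Here $|Y_l|\le H_l/4$, and $Z_l\in[-m,m]$ is the signed number of terms from group $l$. The sum determines all $Y_l$ and $Z_l$, by successive reduction modulo $H_1,4m,H_2,4m,\dots$.

If the sum equals $F_\alpha$, then $Z_l=m_l$ for all $l$. Since $\sum_lm_l=m$, every sign is positive and group $l$ contributes exactly $m_l$ terms. The value $Y_l$ then identifies those terms as the ones listed by $\alpha^l$.

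Consequently, for $\deg q\le m$, the coefficient of $e^{2\pi\mathrm iF_\alpha t}$ in $q(p(t))$ is

$$D^\alpha q(0)\prod_l\frac1{\alpha^l!}\Big(\frac{\sigma_l}{2\sqrt n}\Big)^{m_l}.$$

Thus (2) holds for

$$h_\alpha(t)=\cos(2\pi F_\alpha t)\prod_l\alpha^l!\,(2\sqrt n/\sigma_l)^{m_l}.$$

Each of these $c(m)$ signals has magnitude $\lesssim n^{m/2}/\Pi^{[b]}$, which proves the claim. $\blacksquare$

### C. Example With a Speed-Limited Servo

Let $s=1$ and $V=V_1$, the distance the sensor can travel in one period, measured in units of its reach. By Theorem 2, the optimal Hessian gain has three regimes:

$$\Gamma\asymp\begin{cases}n^5/V^2,&V\le n,\\ n^4/V,&n\le V\le n^2,\\ n^2,&V\ge n^2.\end{cases}$$

For large $n$, the best one-tone dither has gain of order $n^6/V^2$ throughout $V\le n^2$. It is therefore order-optimal only when $V\gtrsim n^2$.

For general $m$, large $n$ and $V\le n$, the loss from using $b$ tones is

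$$\Pi_m/\Pi^{[b]}=n^{\Delta},\qquad\Delta=\min_{\substack{m_1+\dots+m_b=m\\ m_l\ge1}}\ \sum_l\binom{m_l}2 .$$

This exponent is positive whenever $b<m$. In this regime, $m$ tones per channel are thus necessary as well as sufficient. Table I lists the first cases.

**Table I.** Order of $V^m$ times the least gain, for $V\le n$ and large $n$.

| Order $m$ | One tone | Two tones | Three tones | Any dither |
|---|---|---|---|---|
| 2 | $n^{6}$ | $n^{5}$ | $n^{5}$ | $n^{5}$ |
| 3 | $n^{12}$ | $n^{10}$ | $n^{9}$ | $n^{9}$ |
| 4 | $n^{20}$ | $n^{16}$ | $n^{15}$ | $n^{14}$ |

## V. Conclusions

For periodic dithers and a fixed derivative order, the best conditioning available under the criterion of [1] is determined by the servo's amplitudes at $n,n^2,\dots,n^m$. A cascade attains it with no penalty in the bias bound. For large $n$ and a slow servo, one sinusoid per channel falls short by a power of $n$ once $m\ge2$. The general dithers admitted in [1] therefore have a provable advantage over the classical ones.

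The constants and the thresholds $n_0$ and $n_1$ have not been optimized, and they grow quickly with $m$. The results concern the derivative estimator. They do not address closed-loop convergence times or randomized strategies.

## Appendix: Fixed Dimension and Growing Order

Multiscale motion also helps in the planar setting of [1]. The following result rests on two known ideas: products of thin Cantor sets have exponential norming constants, and rapidly increasing exponents separate monomials [11, Secs. 2.4 and 2.6].

**Proposition 5.** *Let $s=1$ and $V=V_1\le1$. Let $G$ be the infimum of the order-$m$ gain over admissible 1-periodic dithers, and let $G_1$ be the infimum over those that are one-tone. With constants depending only on $n$,*

$$(G/m!)^{1/m}\asymp\frac1V,\qquad(G_1/m!)^{1/m}\asymp\frac{m^{n-1}}V .$$

*Proof.* Suppose that a channel stays in an interval of half-length $d$. Testing (2) with the degree-$m$ Chebyshev polynomial of that interval gives $\Gamma\ge m!\,d^{-m}$. One can always take $d=V$, which bounds $G$ from below.

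If an order-$m$ demodulator exists, no nonzero polynomial of degree at most $m$ vanishes along $p$. Otherwise, multiplying it by a power of $y_1$ would give one of degree exactly $m$, contradicting (2). For a one-tone dither with highest harmonic $f$, counting dimensions then gives $\binom{n+m}{n}\le2mf+1$, so $f\gtrsim m^{n-1}$. The channel carrying this harmonic has amplitude at most $V/(2\pi f)$, which bounds $G_1$ from below.

For the upper bound on $G_1$, take $f_i=(2m+1)^{i-1}$ and $p_i=d\cos(2\pi f_it)$ with $d=V/(2\pi\sqrt n f_n)$. Expansions in base $2m+1$ with digits in $[-m,m]$ are unique. As in Theorem 4, the signals

$$h_\alpha=\alpha!\,(2/d)^m\cos\Big(2\pi t\sum_i\alpha_if_i\Big)$$

therefore satisfy (2). There are $c(m)\le n^m$ of them, which gives the bound.

For the upper bound on $G$, put $\vartheta=2^{-n-1}$. To an integer with binary expansion $l=\sum_{j\ge0}l_j2^j$, assign the node $y_l=\sum_jl_j\vartheta^j$. If $2^v$ is the largest power of two dividing $l-l'$, then $|y_l-y_{l'}|\ge\vartheta^v/2$. The exponent of two in $l!(k-l)!$ is at most $k$, so

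$$\prod_{0\le l'\le k,\ l'\ne l}|y_l-y_{l'}|\ge(\vartheta/2)^k\qquad(0\le l\le k).\tag{11}$$

The partial sums of these expansions connect the grid $\{y_0,\dots,y_m\}^n$ to the origin by a tree of length at most $\sum_j2^{n(j+1)}\sqrt n\,\vartheta^j$. The grid thus has a closed tour of length at most $\ell=2^{n+2}\sqrt n$. Scale this tour by $d=V/(2\ell)$ and traverse it at speed $V$. This takes at most half the period, and the remaining time is shared among rests at the grid points. The resulting dither is admissible.

For $|\alpha|=m$, consider the tensor divided difference that uses the nodes $dy_0,\dots,dy_{\alpha_i}$ in coordinate $i$. It returns $D^\alpha q(0)/\alpha!$ whenever $\deg q\le m$. It has at most $2^m$ weights, each of magnitude at most $(2/(\vartheta d))^m$ by (11). Multiplying the weights by $\alpha!$ and spreading them over the rests gives a demodulator with

$$\Gamma\le n^m\,m!\,\big(4/(\vartheta d)\big)^m.\qquad\blacksquare$$
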